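\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathbf 1}

\begin{document}
\sloppy

\title{On Recovering All the Distributions of an Adaptive Polling System
from Its Stability Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the three-queue limited-service polling system of Chernova, Foss
and Kim, in which the server skips queue 2 for one cycle after finding it
empty. They conjectured that its stability conditions depend on the whole
distributions of the driving sequences. We prove that the stability region,
taken over all positive means and all service limits, determines each of the
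ten interarrival, service and switch-over distributions up to scale. Stability
here means positive recurrence of a bounded set. We assume only that the
variables are positive with finite means, and that the interarrival times are
spread out and unbounded. We then fix the limits, with a limit of at least two
at queue 2, and require that skipping saves time. Any change in the shape of
the interarrival distribution at queue 2 alone still changes the region, even
if all moments are preserved. For Poisson input to queue 2, the region still
determines all seven service and switch-over distributions up to scale.
Finally, we disprove the conjecture that every point in the gap between the
known stability and instability conditions admits both behaviours.
\end{abstract}

\section{Introduction}\label{s1}

In a polling model, one server attends several queues in turn. For the
classical cyclic models, stability is decided by a few inequalities between the
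mean interarrival, service and switch-over times. See, e.g., Georgiadis and
Szpankowski (1992); Fricker and Ja\"{\i}bi (1994); Dai and Meyn (1995). This is
what the fluid approach of Rybko and Stolyar (1992) and Dai (1995) leads one to
expect, since the fluid equations contain only the means. There are exceptions.
Dai et al.\ (2004) found a priority network whose stability changes when the
distributions are replaced by others with the same means, and Foss (2009)
conjectured that whole distributions may matter even in simple systems.

Chernova et al.\ (2012), following Vishnevsky and Semenova (2008), studied a
cyclic system of three queues with a simple adaptive rule: queue 2 is skipped
once whenever it is found empty. For limited service, they obtained conditions
for stability and for instability in terms of the means. The two match if at
most one customer is served per visit to queue 2, and in general leave a gap
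otherwise. The authors made two conjectures. The first, supported by
simulation, is that the stability region depends on the whole distributions, so
that no finite number of moments determines it. The second is that at every
point of the gap some distributions give a stable system and others an unstable
one.

The closest earlier result is in Chernova et al.\ (2013). They constructed a
different system, with two queues, Poisson input and exponential switch-over
times, whose stability threshold is an explicit function of the Laplace
transform of one service time. No such formula is known for the three-queue
system with renewal input.

In this paper we ask the inverse question: how much does the stability region
tell about the distributions? The answer is that it tells everything. Normalize
the ten distributions of the model to have mean one, and regard the means and
the service limits as parameters. We prove that for any two different
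collections of distributions there are limits and an open set of means for
which one system is stable and the other is not. Thus a stability criterion
valid for all parameters cannot discard any information about any of the ten
distributions. No moments beyond the first are assumed.

This theorem lets the limits vary, and it includes means for which the direct
walk from queue 1 to queue 3 is the longer one. We also prove a version for
fixed limits and a shorter direct walk, which is the setting of Chernova et
al.\ (2012). It covers fewer distributions, but it settles their first
conjecture in that setting: even the full sequences of moments do not determine
the region. Their second conjecture turns out to be false.

Our starting point is the familiar device of saturating one queue, used for
polling models by Georgiadis and Szpankowski (1992), Fayolle and Lasgouttes
(1995) and Chernova et al.\ (2013). It shows that the boundary of the region
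measures how often the saturated system finds queue 2 empty. We cannot compute
this frequency in general. We find limiting regimes in which it becomes an
invertible transform of the distributions. One of the inversions uses a theorem
of Kwa\'snicki (2020) on random walks.

Section \ref{s2} describes the model and states the results. Section \ref{s3}
derives stability and instability criteria from the saturated model. The main
theorem is proved in Section \ref{s4}, and its version for fixed limits in
Section \ref{s5}. Section \ref{s6} deals with the gap and lists some open
questions.

\section{Model description and main results}\label{s2}

There are three queues and one server. At a visit to queue $k$, the server
works until it has served $l_k$ customers or the queue is empty. A standard
cycle is $1\to2\to3\to1$. If queue 2 is found empty, the next cycle is the
reduced cycle $1\to3\to1$, and the one after it is standard again.

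We call the time between two successive arrivals of the server at queue 2 a
\emph{round}. Its route is
\begin{itemize}
\item $2\to3\to1\to2$ if queue 2 is found non-empty;
\item $2\to3\to1\to3\to1\to2$ if queue 2 is found empty.
\end{itemize}

\noindent{\bf Stochastic assumptions:}
A \emph{collection of shapes} $\F$ consists of the laws of ten positive random
variables with mean one,
\[
\tau_1,\tau_2,\tau_3,\qquad \sigma_1,\sigma_2,\sigma_3,\qquad
\xi_1,\xi_2,\xi_3,\xi_4 .
\]
As in Chernova et al.\ (2012), each $\tau_k$ has unbounded support and is
spread out, i.e., some convolution power of its law has an absolutely
continuous component. The parameters are the limits $l=(l_1,l_2,l_3)$ and a
vector $\theta=(\lambda_k,m_k,r_j)\in(0,\infty)^{10}$. Interarrival and service
times at queue $k$ are distributed as $\tau_k/\lambda_k$ and $m_k\sigma_k$. The
walks $1\to2$, $2\to3$, $3\to1$ and $1\to3$ take times distributed as
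$r_1\xi_1,\dots,r_4\xi_4$, respectively. All these variables are independent.
Put
\[
\beta_k=\lambda_km_k,\quad \rho_0=\beta_1+\beta_2+\beta_3,\quad
\zeta=r_1+r_2+r_3,\quad \zeta^*=r_3+r_4 .
\]

\noindent{\bf Representing Markov chain:}
Let $Y_k(n)$ be the starting time of round $n$ minus the arrival time of the
first customer of queue $k$ not yet served. If $Y_k(n)\ge0$, this is the age of
the oldest customer. If $Y_k(n)<0$, the queue is empty and $-Y_k(n)$ is the
residual interarrival time. Within a round, the three coordinates grow at unit
rate, each service at queue $k$ subtracts a new interarrival time from
coordinate $k$, and the server's decisions depend only on the signs of the
coordinates. So $Y=(Y_1,Y_2,Y_3)$ is a Markov chain on $\mathbb R^3$.

The system is \emph{stable} if there is a bounded set whose return time has a
finite mean from every state, and a bounded mean from the set itself. This is
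the property supplied by drift and fluid criteria. It yields positive Harris
recurrence, the notion used by Chernova et al.\ (2012), once bounded sets are
petite; see Dai (1995) for that step, which we do not discuss. The
\emph{stability region} of $\F$ is the set of $(l,\theta)$ for which the system
is stable.

The system is \emph{overloaded} if, for some $k$ and some initial state,
$\liminf Y_k(n)/n>0$ with positive probability. Then queue $k$ grows linearly
on that event, so the system is neither stable nor Harris recurrent.

\begin{definition}
Collections $\F$ and $\F'$ are \emph{separated at} $l$ if there is a non-empty
open set of vectors $\theta\in(0,\infty)^{10}$ on which one of them gives a
stable system and the other an overloaded one. They are separated \emph{within}
$\{\zeta>\zeta^*\}$ if the open set can be chosen there.
\end{definition}

\begin{theorem}\label{th1}
Any two different collections of shapes are separated at some $l$. In
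particular, the stability region determines all ten shapes.
\end{theorem}

For $l_2=1$ and $\zeta>\zeta^*$, the criterion of Chernova et al.\ (2012)
involves only the means. The next theorem shows what happens for every other
value of $l_2$.

\begin{theorem}\label{th2}
Fix $l$ with $l_2\ge2$. Suppose that $\F$ and $\F'$ are not separated at $l$
within $\{\zeta>\zeta^*\}$.
\begin{enumerate}
\item[(a)] If they share the law of one of $\tau_2,\sigma_1,\sigma_3$, then
they share all three.
\item[(b)] If $\tau_2$ is exponential in both, then they share the laws of
$\sigma_1,\sigma_2,\sigma_3$ and $\xi_1,\dots,\xi_4$.
\end{enumerate}
\end{theorem}

Apply part (a) to two laws of $\tau_2$ with the same moments, for instance the
lognormal law and one of its perturbations in Heyde (1963), rescaled to mean
one. We obtain:

\begin{corollary}\label{c1}
Fix any $l$ with $l_2\ge2$ and any nine shapes other than $\tau_2$. There are
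two systems with these limits and shapes, and with $\zeta>\zeta^*$, such that
one is stable and the other is overloaded, although they differ only in the
interarrival distribution at queue 2 and all moments of that distribution are
finite and the same in both.
\end{corollary}

We now recall the gap. The stability theorem of Chernova et al.\ (2012)
requires, among other things, that
\begin{equation}\label{old1}
\rho_0+\min\Big(\frac{\lambda_1}{l_1}\frac{\zeta+\zeta^*}2
+\lambda_2\frac{\zeta-\zeta^*}2,\ \frac{\lambda_1}{l_1}\zeta\Big)<1 .
\end{equation}
Their instability theorem requires one of the following numbers to be at
least~1:
\begin{equation}\label{old2}
\rho_0+\frac{\lambda_2}{l_2}\zeta,\qquad
\rho_0+\frac{\lambda_k}{l_k}\frac{\zeta+\zeta^*}2
+\frac{\lambda_2}{l_2}\frac{\zeta-\zeta^*}2,\quad k=1,3 .
\end{equation}
The gap is the part of $\{\zeta>\zeta^*\}$ where neither theorem applies.

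\begin{theorem}\label{th3}
Let $l=(1,2,1)$, $\lambda=(1.25,\,1,\,0.01)$, $m=(0.05,\,0.1,\,50)$,
$\zeta=0.3$ and $\zeta^*=0.1$. These parameters lie in the interior of the gap,
and the system is stable for every collection of shapes.
\end{theorem}

\section{The saturated model and (in)stability criteria}\label{s3}

In this section $l$ is fixed. In the \emph{saturated model}, the server
performs exactly $l_1$ services at each visit to queue 1, whatever the sign of
the first coordinate. Then $(Y_2,Y_3)$ is itself a Markov chain, and it does
not depend on $\lambda_1$. Everything below also holds with the roles of queues
1 and 3 exchanged. Put
\[
v=\zeta+l_1m_1,\qquad u=\zeta^*+l_1m_1,\qquad \beta=\beta_2+\beta_3 .
\]

As a tool, we allow some of the means $m_k,r_j$ to vanish. We call such a
vector $\theta^0$ \emph{admissible} if all $\lambda_k>0$, $\zeta+\zeta^*>0$ and
\begin{equation}\label{adm}
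\beta+\frac{\lambda_2}{l_2}\,v+\frac{\lambda_3}{l_3}\max(u,v)<1 .
\end{equation}
Fix an admissible $\theta^0$. All estimates in this section are uniform for
$\theta$ in a small neighbourhood of $\theta^0$.

A round uses a bounded number of driving variables. So its duration and all
changes of the coordinates within it are bounded by $\Xi_n$, where the $\Xi_n$
are i.i.d., integrable and independent of the past. By truncation, a martingale
with increments $O(1+\Xi_n)$ is $o(n)$ a.s.

Let $e_n=\I\{Y_2(n)<0\}$. For a round that starts from $y$, let $e=\I\{y_2<0\}$,
let $D$ be its duration, and let $d_k$ be the number of services at queue $k$.
Wald's identity gives
\begin{equation}\label{wald}
\E[Y_k(1)-y_k]=\E D-\frac{\E d_k}{\lambda_k},\qquad
\E D\le v+eu+m_2\E d_2+m_3\E d_3,
\end{equation}
with equality in the saturated model.

\begin{lemma}\label{l1}
There are $\delta>0$, a bounded set $B\subset\mathbb R^2$ and a Lipschitz
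function $L(y)=L(y_2,y_3)\ge0$, growing linearly at infinity, such that in both
the original and the saturated model
\[
\E[L(Y(1))-L(y)]\le-\delta\quad\text{if }(y_2,y_3)\notin B .
\]
\end{lemma}

\begin{proof}
By \eqref{adm}, we can choose $\eta_2>v/l_2$ and $\eta_3>\max(u,v)/l_3$ such
that the numbers $w_k=\beta_k+\lambda_k\eta_k$ satisfy $w_2+w_3<1$. Take $M$
with $Mw_k\ge2$ for $k=2,3$. Let $g\ge0$ be smooth and convex, with $g'=1$ on
$[-1,\infty)$ and $g'=-M$ on $(-\infty,-2]$. Put
\[
L(y)=\sum_{k=2,3}w_kK g(y_k/K),\qquad \alpha_k=g'(y_k/K).
\]
The error in the first-order Taylor expansion of $L$ has mean
$O(\E\min(\Xi,\Xi^2/K))=o(1)$ as $K\to\infty$. If $\alpha_k\ne1$, then $y_k<-K$
and $\E d_k=o(1)$. So, uniformly in $y$, the drift of $L$ equals
\[
(w_2\alpha_2+w_3\alpha_3)\E D-\sum_{k=2,3}(m_k+\eta_k)\E d_k+o(1).
\]
If $y_2>K$, then $e=0$ and $\E d_2=l_2-o(1)$, so by \eqref{wald} the drift is at
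most $v-\eta_2l_2+o(1)$. If $y_3>K$, it is at most $v+eu-\eta_3(1+e)l_3+o(1)$.
If $y_2<-2K$ or $y_3<-2K$, the coefficient of $\E D$ is at most $-1$. Since
either $d_2\ge1$ or $\E D\ge\zeta+\zeta^*$, the drift is then at most
$-\min(\eta_2,\zeta+\zeta^*)+o(1)$. Take $K$ large and $B=[-2K,2K]^2$.
\end{proof}

Let $f$ be smooth and convex, equal to 0 on $[0,1]$ and of slope 1 on
$[2,\infty)$. Put $L_R=Rf(L/R)$. The same Taylor expansion shows that, for
large $R$ and all $y$,
\begin{equation}\label{LR}
\E[L_R(Y(1))-L_R(y)]\le-\delta\,\I\{L(y)\ge2R\}+\epsilon_R,
\qquad \lim_{R\to\infty}\epsilon_R=0 .
\end{equation}

Let $I$ be the smallest closed interval that contains $\pi(y_2<0)$ for every
stationary law $\pi$ of the saturated chain $(Y_2,Y_3)$ at $\theta^0$. We shall
not need uniqueness of $\pi$.

\begin{lemma}\label{l2}
The interval $I$ is non-empty. For every bounded set $B'$ and $\epsilon>0$,
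there are $n_0$ and a neighbourhood of $\theta^0$ in which the following holds.
If the saturated chain starts in $B'$ and $n\ge n_0$, then
$n^{-1}\sum_{i<n}\E e_i$ is within $\epsilon$ of $I$.
\end{lemma}

\begin{proof}
We use the Krylov--Bogolyubov argument. Take $\theta_j\to\theta^0$,
$n_j\to\infty$ and initial states in $B'$. Let $\pi_j$ be the average of the
laws of $(Y_2(i),Y_3(i))$, $i<n_j$. Summing \eqref{LR} shows that $(\pi_j)$ is
tight. It suffices to prove that each limit point $\pi$ has atomless marginals
and is stationary at $\theta^0$.

First, the numbers of services at queues 2 and 3 in $t$ rounds tend to infinity
in probability as $t\to\infty$, uniformly over bounded sets of initial states.
Indeed, if queue 2 received a bounded number of services, all but a bounded
number of rounds would find it empty. Each such round has mean walking time
$\zeta+\zeta^*$, so $Y_2$ would become positive, a contradiction. Customers are
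served only after they arrive, so the elapsed time also tends to infinity. The
claim for queue 3 follows, as it is visited in every round.

Fix $k\in\{2,3\}$ and $\epsilon'>0$. Since $\tau_k$ is spread out, there is $i$
such that the sum $\Sigma$ of the first $i$ interarrival times has a bounded
density, apart from a component of mass at most $\epsilon'$. If at least $i$
services occur at queue $k$ in $t$ rounds, then $Y_k(t)+\Sigma$ is one of
finitely many random variables independent of $\Sigma$. Their number depends
only on $t$ and $l$. Also, $t$ steps of the chain change $\pi_j$ by $O(t/n_j)$
in total variation. Choosing $t$ large and using tightness, we get
$\limsup_j\pi_j(y_k\in J)\le3\epsilon'+C(\epsilon')|J|$ for every interval $J$.
So the marginals of $\pi$ have no atoms.

For given values of the mean-one driving variables, the outcome of a round is
continuous in $(y,\theta)$, unless the sign of a coordinate is tested when it
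equals zero. This has probability zero when $y$ has law $\pi$. Hence the
approximate invariance of $\pi_j$ passes to the limit.
\end{proof}

Define the affine function
\[
\Delta(p)=\frac{\lambda_1}{1-\beta}(v+pu)-l_1(1+p).
\]

\begin{lemma}\label{l3}
If $\Delta<0$ on $I$ at $\theta^0$, then the system is stable for all positive
$\theta$ near $\theta^0$. If $\Delta>0$ on $I$, then it is overloaded for all
positive $\theta$ near $\theta^0$.
\end{lemma}

\begin{proof}
Put $Z=\lambda_1Y_1+\lambda_1(\beta_2Y_2+\beta_3Y_3)/(1-\beta)$. By
\eqref{wald}, the conditional mean of $Z(n+1)-Z(n)$ in the saturated model is
exactly $\Delta(e_n)$.

Suppose that $\Delta\le-3\gamma<0$ on $I$. Start the original chain with
$(y_2,y_3)\in B$, and let $T$ be the first time $i\ge n$ with
$(Y_2(i),Y_3(i))\in B$. By \eqref{LR}, $\E L(Y(n))=o(n)$. Lemma \ref{l1} then
gives $\E(T-n)=o(n)$, and so $\E|Y(T)-Y(n)|=o(n)$. These bounds are uniform in
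$y$. Fix a large $n$.

If $y_1$ is large, the first $n$ rounds coincide with those of the saturated
model, outside an event of arbitrarily small probability. Lemma \ref{l2}
therefore gives $\lambda_1\E[|Y_1(T)|-|y_1|]\le-\gamma n$.

If $-y_1$ is large, then outside such an event $|Y_1|$ decreases by the duration
of these rounds. The mean duration is at least $cn$, with $c>0$ independent of
$n$. To see this, note that $\E D+\E d_2\ge\min(1,\zeta+\zeta^*)$ in each round,
while $\sum\E d_2=\lambda_2\sum\E D+o(n)$ by \eqref{wald}.

Thus $|Y_1|$ has a uniformly negative drift over the time $T$ when $|y_1|>K'$,
for some $K'$, and $\E T$ is bounded. Foster's criterion and Lemma \ref{l1} give
stability, with the bounded set $[-K',K']\times B$.

Now suppose that $\Delta\ge2\gamma>0$ on $I$, and consider the saturated model.
By \eqref{LR} and the strong law for martingales, a.s.\ the upper frequency of
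$\{L(Y(i))\ge2R\}$ is at most $\epsilon_R/\delta$, and $L(Y(i))=o(i)$. Fix a
large $R$ and apply Lemma \ref{l2} to $\{L\le2R\}$. For a suitable $n$, the
average of $\Delta(e_i),\dots,\Delta(e_{i+n-1})$ has conditional mean at least
$\gamma$ whenever $L(Y(i))<2R$. The strong law along each residue class modulo
$n$ gives $\liminf i^{-1}\sum_{j<i}\Delta(e_j)\ge\gamma/2$. Hence
$\liminf Z(i)/i>0$ and $\liminf Y_1(i)/i>0$ a.s.

The increments do not depend on $y_1$, and $\Xi_i=o(i)$. So for large $y_1$ the
first coordinate stays positive at all times with positive probability. On this
event the two models coincide.
\end{proof}

A prime will always mark an object that belongs to $\F'$.

\begin{lemma}\label{l4}
Let $\theta^0$ be admissible with $\zeta\ne\zeta^*$. If $I\cap I'=\emptyset$,
then $\F$ and $\F'$ are separated at $l$. If also $\zeta>\zeta^*$ at $\theta^0$,
they are separated within $\{\zeta>\zeta^*\}$.
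\end{lemma}

\begin{proof}
Take $p$ strictly between $I$ and $I'$, and choose $\lambda_1$ so that
$\Delta(p)=0$. This does not change the intervals. The slope of $\Delta$ is then
$l_1(u-v)/(v+pu)\ne0$, so Lemma \ref{l3} applies with opposite signs.
\end{proof}

By ergodic decomposition, to locate $I$ it is enough to consider the saturated
chain started from an ergodic stationary law. We call this a \emph{stationary
regime}. In it, $p=\pi(y_2<0)$ is the a.s.\ frequency of empty visits to
queue~2. Since $Y_2(n),Y_3(n)=o(n)$, queues 2 and 3 are served at rates
$\lambda_2$ and $\lambda_3$, and the average length of a round is
$(v+pu)/(1-\beta)>0$. The number of non-empty visits to queue 2 per unit time is
\begin{equation}\label{s}
s=\frac{(1-p)(1-\beta)}{v+pu}.
\end{equation}

A visit to queue $k$ is \emph{full} if $l_k$ customers are served. The
\emph{deficit} of a non-empty visit to queue 2 with $j$ services is $1-j/l_2$.
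So the number of non-empty visits is the number of services divided by $l_2$,
plus the sum of the deficits.

When we specify $\theta^0$ below, all means $m_k,r_j$ not mentioned are zero.
If $m_3=0$, queue 3 has no effect on queue 2, and we take $\lambda_3$ small
enough for \eqref{adm}.

\section{Proof of Theorem \ref{th1}}\label{s4}

Throughout this section, $\F$ and $\F'$ are not separated at any $l$. By Lemma
\ref{l4}, $I$ meets $I'$ for all admissible parameters with $\zeta\ne\zeta^*$.
Theorem \ref{th1} is the combination of three propositions.

\begin{proposition}\label{p1}
$\F$ and $\F'$ share the laws of $\xi_4$, $\tau_2$ and $\sigma_2$.
\end{proposition}

\begin{proposition}\label{p2}
They share the laws of $\tau_1,\sigma_1,\tau_3,\sigma_3,\xi_1$ and $\xi_2$.
\end{proposition}

\begin{proposition}\label{p3}
They share the law of $\xi_3$.
\end{proposition}

Let $N(t)$ be the counting function of the stationary renewal process generated
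by $\tau_2$, taken independent of everything else. Put
\[
\bar F(t)=\PP(\tau_2>t),\qquad G(t)=\PP(N(t)=0)=\int_t^\infty\bar F(y)\,dy .
\]
For the process with a renewal at 0, let $\omega(x)$ be the supremum over
$t\ge x$ of the total variation distance between the law of the residual time
at $t$ and its stationary law. Since $\tau_2$ is spread out, $\omega(x)\to0$ as
$x\to\infty$. For this and the other standard facts on renewals and ladder
variables, see Asmussen (2003, Chapters V--VIII).

We begin with three inversion lemmas.

\begin{lemma}\label{mel}
Let $h$ be a continuous complex function with $|h(t)|\le C\log(1+t)$, $t\ge0$.
Let $X,X'$ be positive random variables with finite means.
\begin{enumerate}
\item[(i)] If $\E h(aX)=0$ for all $a>0$, then $h\equiv0$.
\item[(ii)] If $h\not\equiv0$ and $\E h(aX)=\E h(aX')$ for all $a>0$, then $X$
and $X'$ have the same law.
\end{enumerate}
\end{lemma}

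\begin{proof}
For $0<\operatorname{Re}z<1$,
\[
\int_0^\infty a^{-1-z}\,\E h(aX)\,da=\E X^z\int_0^\infty t^{-1-z}h(t)\,dt .
\]
Both factors are analytic in the strip. A product of analytic functions
vanishes identically only if one of them does, and the Mellin transform is
injective.
\end{proof}

\begin{lemma}\label{mob}
The law of an integrable random variable $M\in\{0,1,\dots\}$ is determined by
the numbers $\E\lceil M/j\rceil$, $j\ge1$.
\end{lemma}

\begin{proof}
We have $\E\lceil M/j\rceil=\sum_{k\ge0}\PP(M>kj)$, which tends to $\PP(M>0)$ as
$j\to\infty$. If $M'$ gives the same numbers, the summable sequence
$c_n=\PP(M>n)-\PP(M'>n)$ therefore satisfies $\sum_{k\ge1}c_{kj}=0$ for all $j$.
By inclusion and exclusion, for $n\ge1$ the sum of $c_{kn}$ over the $k$ with no
prime factor below $R$ is zero. Letting $R\to\infty$ gives $c_n=0$.
\end{proof}

Let $(\tau(i),\sigma(i))$ be independent copies of $(\tau_k,\sigma_k)$, and let
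$0\le\rho<1$. Put
\[
S_n=\sum_{i\le n}(\tau(i)-\rho\sigma(i)),\qquad
\nu(t)=\min\{n\ge0:S_n>t\}.
\]
Give step $i$ a mark $c_i$, where either $c_i\equiv1$, or $\rho>0$ and
$c_i=\rho\sigma(i)$. Let $H=S_{\nu(0)}$ and $C=\sum_{i\le\nu(0)}c_i$.

\begin{lemma}\label{lad}
As $x\to\infty$, the sum $\sum_{\nu(x)<i\le\nu(x+t)}c_i$ converges in law to a
random variable $M(t)$ with mean $t\,\E c_1/(1-\rho)$. The laws of $M(t)$,
$t>0$, determine the joint law of $(C,H)$.
\end{lemma}

\begin{proof}
The ladder height $H$ is non-lattice and integrable. Let $(C_i,H_i)$ be
independent copies of $(C,H)$. Let $P_1$ be independent of them with density
$\PP(H>y)/\E H$, and put $P_{i+1}=P_i+H_i$. By the renewal theorem, the limit is
$M(t)=\sum_iC_i\I\{P_i\le t\}$. Its mean is $t\,\E C/\E H$, which Wald's
identity evaluates.

Put $\chi(\alpha,z)=\E e^{-\alpha C-zH}$. Writing $1-e^{-\alpha M(t)}$ as the
sum of its jumps, we get
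\[
\int_0^\infty e^{-zt}\big(1-\E e^{-\alpha M(t)}\big)\,dt
=\frac{1-\chi(0,z)}{z^2\,\E H}\cdot\frac{1-\chi(\alpha,0)}{1-\chi(\alpha,z)}.
\]
The limit $\alpha\to\infty$ gives the first factor, so the second is determined.
Its limit as $z\to\infty$ is $1-\chi(\alpha,0)$. Hence $\chi$ is determined.
\end{proof}

\noindent{\it Proof of Proposition \ref{p1}.}
Take $\lambda_2=1$, $m_2=\rho\in[0,1)$ and $r_4=a$. These parameters are
admissible for every $l_2$, since $v=0$. Use Lemma \ref{lad} with $k=2$ and
$c_i\equiv1$.

After the $i$th walk $1\to3$, the server works at queue 2 without delays until
it is empty. Let $t_i$ be the total length of the first $i$ such walks, and let
$y$ be the second coordinate at the start of the first. The number of customers
served after walk $i$ is $M_i=\nu(y+t_i)-\nu(y+t_{i-1})$. They take
$\lceil M_i/l_2\rceil$ non-empty visits, followed by one empty visit. The
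averages of $M_i$ converge to $a/(1-\rho)$. The deficits
$\lceil M_i/l_2\rceil-M_i/l_2$ are bounded, and $M_i\to M(a\xi_4)$ in law. So in
every stationary regime
\begin{equation}\label{key}
\frac{1-p}p=\E\big\lceil M(a\xi_4)/l_2\big\rceil .
\end{equation}
By Lemma \ref{mob}, $M(a\xi_4)$ and $M'(a\xi_4')$ have the same law for all $a$
and $\rho$.

For $\rho=0$ we have $M=N$, and $N(a\xi_4)/a\to\xi_4$ as $a\to\infty$. So the law
of $\xi_4$ is shared. Lemma \ref{mel}(i), applied to
$h(t)=\E e^{-\alpha M(t)}-\E e^{-\alpha M'(t)}$, now shows that the law of $M(t)$
is shared for all $t$ and $\rho$. By Lemma \ref{lad}, so is the law of
$(\nu(0),H)$. For $\rho=0$ this gives $\tau_2$.

Take $\rho=1/2$. The Baxter--Spitzer identity
\[
1-\E\, w^{\nu(0)}e^{-zH}
=\exp\Big(-\sum_{n\ge1}\frac{w^n}n\,\E[e^{-zS_n};S_n>0]\Big),\qquad 0<w<1,
\]
determines the laws of $\max(S_n,0)$, $n\ge1$. Kwa\'snicki (2020), proving a
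conjecture of Chaumont and Doney (2020), showed that these laws determine the
step distribution of any random walk with $\PP(S_1>0)>0$. So the law of
$\tau_2-\sigma_2/2$ is shared. The characteristic function of $\tau_2$ extends
analytically to a half-plane, so it does not vanish on any interval. Dividing by
it, we obtain the law of $\sigma_2$. \qed

\medskip
\noindent{\it Proof of Proposition \ref{p2}.}

\smallskip
\noindent{\it Step 1. Queues 1 and 3.}
Take $\lambda_3=1$, $m_3=\rho\in(0,1)$, $r_4=a$, any $\lambda_2$, and $l_3$
large. Use Lemma \ref{lad} with $k=3$ and $c_i=\rho\sigma(i)$, and put
$J=a\xi_4+M(a\xi_4)$. We claim that, uniformly over stationary regimes,
\begin{equation}\label{key3}
\frac{1-p}p=\E\big\lceil N(\lambda_2J)/l_2\big\rceil+O(1/l_3).
\end{equation}

Cut time into blocks at the starts of the walks $1\to3$. Define $t_i$ as before,
and let $y$ now be the third coordinate at the start of the first block. If
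queue 3 is empty at the end of block $i$, exactly $\nu(y+t_i)$ of its customers
have been served. The block then ends at time
\[
t_i^*=t_i+\sum_{j\le\nu(y+t_i)}c_j ,
\]
measured from the start of the first block. The times $t_i^*$ do not depend on
the subsequent arrivals to queue 2, and $t_i^*-t_{i-1}^*\to J$ in law.

Call a block good if neither it nor the preceding block contains a full visit to
queue 3. A good block $i$ runs from $t^*_{i-1}$ to $t_i^*$ and starts with queues
2 and 3 empty. All its visits to queue 2 occur at time $t_i^*$. Its total
deficit is thus $\lceil A_i/l_2\rceil-A_i/l_2$, where $A_i$ counts the arrivals
to queue 2 in $(t^*_{i-1},t^*_i]$. Moreover, $A_i\to N(\lambda_2J)$ in law.

In any block, a visit with positive deficit empties queue 2. A further non-empty
visit in that block needs further service at queue 3, and hence a preceding full
visit there. So a block with $j$ full visits to queue 3 has total deficit at
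most $j+1$. The average number of such full visits per block is at most
$a/((1-\rho)l_3)$, and the average number of services at queue 2 per block is
$\lambda_2\E J$. This proves \eqref{key3}.

Let $l_3\to\infty$ and apply Lemma \ref{mob}. The law of $N(\lambda_2J)$ is
shared, and letting $\lambda_2\to\infty$ shows that the law of $J$ is shared.
The law of $\xi_4$ is already known. Apply Lemma \ref{mel}(i) to
\[
h(t)=e^{-\alpha t}\big(\E e^{-\alpha M(t)}-\E e^{-\alpha M'(t)}\big),
\]
and then Lemma \ref{lad}. We find that the law of $(C,H)$ is shared for every
$\rho$. As $\rho\to0$, $\PP(\nu(0)=1)\to1$, and $(C/\rho,H)$ converges in law to
$(\sigma_3,\tau_3)$. Exchanging queues 1 and 3 gives $(\sigma_1,\tau_1)$.

\smallskip
\noindent{\it Step 2. The walks to and from queue 2.}
For $j\in\{1,2\}$, take $\lambda_2=1$, $r_j=a$ and $l_2>a$. The visits to queue 2
form a renewal process with steps $a\xi_j$, independent of the arrivals. Unless
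the preceding visit was full, a visit is empty exactly when nobody has arrived
since then. Full visits have frequency at most $a/l_2$. So $p\to\E G(a\xi_j)$ as
$l_2\to\infty$. Since $G=G'$, Lemma \ref{mel}(ii) with $h=1-G$ gives the law of
$\xi_j$. \qed

\medskip
The last shape, $\xi_3$, needs another method. The walk $3\to1$ occurs once
after a non-empty visit and twice after an empty one, so the visit times depend
on the arrivals. We shall make empty visits rare and use the tail of $\tau_2$.

Cut $(0,\infty)$ into \emph{slots} whose lengths are independent copies of a
positive integrable variable $V$, independent of the process $N$. Let $T_V$ be
the index of the first slot without arrivals, and let $\hat V$ be an independent
copy of $V$. If a slot contains an arrival, the gap that follows the first such
arrival may cover the whole of the next slot. So, whatever the initial residual
time,
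\begin{equation}\label{geo}
\PP(\text{one of the first two slots is empty})\ge\E\bar F(V+\hat V)>0 .
\end{equation}

\begin{lemma}\label{kac}
Put $q_V=\E[G(V)-G(V+\hat V)]$. Then $q_V\,\E T_V\to1$ as $x\to\infty$,
uniformly over all $V\ge x$.
\end{lemma}

\begin{proof}
Let $\mu$ be the supremum, over initial residual times, of the mean index of the
first empty slot. It is finite by \eqref{geo}. If a slot contains an arrival,
then the law of the residual time at the end of the next slot is within
$\omega(x)$ of the stationary law. Hence $\mu\le2+\E T_V+\omega(x)\mu$, and
$\mu=O(\E T_V)$.

We now use Kac's argument. Let $b_i$ be the indicator that slot $i$ is occupied.
This sequence is stationary, so for $n\ge1$
\[
\PP(T_V=n+1)=\PP(b_1=0,\ b_2=\dots=b_{n+1}=1).
\]
Since $q_V=\PP(b_1=0,b_2=1)$, summation gives $\PP(T_V>1)=q_V\E R$. Here $R$ is
the length of the run of occupied slots that starts at slot 2, conditioned on
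$b_1=0,b_2=1$. Under this condition, the process restarts at the first arrival
in slot 2. Its residual times are tight, so $b_3=1$ with probability $1-o(1)$.
The residual time at the end of slot 3 is within $\omega(x)$ of stationary.
Hence $\E R=1+\E T_V+o(\mu)$. Finally, $q_V\le G(x)\to0$ and $\PP(T_V>1)\to1$.
\end{proof}

The next lemma needs no regularity of the tail $\bar F$. The sequences in its
proof are chosen in the manner of P\'olya peaks.

\begin{lemma}\label{tail}
Let $X,X'$ be positive with mean one. Let $q(x,b)$ and $q'(x,b)$ be the values
of $q_V$ for $V=x+bX$ and $V=x+bX'$, with the same $\bar F$. If
$q(x,b)/q'(x,b)\to1$ as $x\to\infty$, uniformly in $b>0$, then $X$ and $X'$ have
the same law.
\end{lemma}

\begin{proof}
Note that $q_V=\E\int_V^{V+\hat V}\bar F(t)\,dt$.

\smallskip
\noindent{\it Case 1: $\inf_t\bar F(2t)/\bar F(t)>0$.}
As $t\bar F(t)\to0$, there are $x_n\to\infty$ with
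$t\bar F(t)\le2x_n\bar F(x_n)$ for $t\ge x_n$. By Helly's theorem, along a
subsequence, $\bar F(x_nt)/\bar F(x_n)$ converges a.e.\ on $[1,\infty)$ to a
nonincreasing function $\Phi$ with $0<\Phi(t)\le2/t$. Put
$\Gamma(t)=\int_1^t\Phi$. For $x\ge1$, dominated convergence gives
\[
\frac{q(x_nx,x_nb)}{x_n\bar F(x_n)}\to
\E\Gamma(2x+bX+b\hat X)-\E\Gamma(x+bX).
\]
The limit is the same for $X'$. Fix $b$ and put
$d(x)=\E\Gamma(x+bX)-\E\Gamma(x+bX')$. Replacing the two copies of $X$ one at a
time, we obtain
\[
d(x)=\E\, d(2x+bX)+\E\, d(2x+bX').
\]
Iteration gives $d(x)=2^k\E\, d(2^kx+W_k)$, with random $W_k\ge0$ not depending
on $x$. Therefore
\begin{equation}\label{iter}
\int_1^2|d(x)|\,dx\le\sup_{U\ge2^k}\int_U^{2U}|d(t)|\,dt .
\end{equation}
The function $\phi(y)=\PP(X>y)-\PP(X'>y)$ is integrable with integral zero, so
$d(t)=b\int_0^\infty(\Phi(t+by)-\Phi(t))\phi(y)\,dy$. By monotonicity,
\[
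\int_U^{2U}|\Phi(t+by)-\Phi(t)|\,dt\le\min(U,by)\,\Phi(U)\le2\min(1,by/U).
\]
So the right-hand side of \eqref{iter} tends to zero as $k\to\infty$. Since $d$
is continuous, $d(1)=0$ for every $b$. Apply Lemma \ref{mel}(ii) to
$h(t)=\Gamma(1+t)$.

\smallskip
\noindent{\it Case 2: $\inf_t\bar F(2t)/\bar F(t)=0$.}
Since $(3/2)^2>2$, there are $x_n\to\infty$ with
$\bar F(2x_n)/\bar F(4x_n/3)\to0$. Choose $a_n\in(0,x_n]$ so that, with
$f_n=\bar F(x_n+a_n)$,
\[
y^2\bar F(x_n+y)\le2a_n^2f_n,\qquad 0<y\le x_n .
\]
Taking $y=x_n/3$ shows that $x_n\bar F(2x_n)=o(a_nf_n)$. Put $z_n=x_n+a_n/2$ and
\[
\Phi_n(y)=f_n^{-1}\bar F(z_n+a_ny)\,\I\{z_n+a_ny\le2x_n\},\qquad y\ge0 .
\]
These functions are nonincreasing, at most $2(y+1/2)^{-2}$, and at least 1 on
$[0,1/2]$. Along a subsequence they converge in $L^1$ to some $\Phi\not\equiv0$.

Let $V=z_n+a_nbX$. The range $t>2x_n$ contributes at most
$\bar F(2x_n)\E\hat V=o(a_nf_n)$ to $q_V$. Also, $V+\hat V>2x_n$. Hence
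\[
\frac{q(z_n,a_nb)}{a_nf_n}\to\E\int_{bX}^\infty\Phi(y)\,dy .
\]
The limit is the same for $X'$. Apply Lemma \ref{mel}(ii) to
$h(t)=\int_0^t\Phi$.
\end{proof}

\noindent{\it Proof of Proposition \ref{p3}.}
Take $\lambda_2=1$, $m_1=x/l_1$, $r_3=b$, $r_4=a\ge1$ and $l_2>x+b$. Visits to
queue 2 take no time. After a non-empty visit, the server is away for a time
distributed as
\[
V=b\xi_3+\frac x{l_1}\sum_{i=1}^{l_1}\sigma_1(i).
\]
After an empty visit, it is away for a time distributed as $V+\hat V+a\xi_4$.

\smallskip
\noindent{\it Step 1. As $l_2\to\infty$ and then $a\to\infty$, we have
$1/p\to1+\E T_V$, uniformly over stationary regimes.}

Call a visit to queue 2 quiet if nobody has arrived there since the preceding
visit. Every empty visit is quiet. Let $K_i$ be the number of rounds between the
$i$th quiet visit and the next. By \eqref{geo}, the conditional tails of $K_i$,
given the past and the residual interarrival time, have a geometric bound that
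does not depend on $a$ or $l_2$. So there are at least $c/a$ quiet visits per
unit time, with $c>0$ independent of $a$ and $l_2$.

Fix $\epsilon>0$. Call a quiet visit regular if it is empty and the residual
interarrival time is at most $\epsilon a$. A quiet non-empty visit follows a
full one, so such visits have rate at most $1/l_2$. The other irregular quiet
visits lie in interarrival intervals longer than $\epsilon a$. Successive empty
visits are separated by independent walks $a\xi_4$, so an interval of length $t$
contains $O(1+t/a)$ of them on average. Their rate is therefore
\[
O\big(\E[1+\tau_2/a;\ \tau_2>\epsilon a]\big)=o(1/a).
\]
So the proportion of regular visits among quiet ones tends to one.

After a regular visit, on the event $\xi_4>2\epsilon$, a customer arrives at
least $\epsilon a$ before the server returns. The next visit is then non-empty,
and the residual time at it is within $\omega(\epsilon a)$ of stationary. From
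then until the next quiet visit, the absences are independent copies of $V$.
Thus the conditional law of $K_i$ is within
$\PP(\xi_4\le2\epsilon)+\omega(\epsilon a)$ of the law of $1+T_V$. By the
geometric bound and the strong law for martingales, the long-run average of the
$K_i$ tends to $1+\E T_V$ as $l_2\to\infty$, $a\to\infty$ and $\epsilon\to0$, in
this order. This proves Step 1.

\smallskip
\noindent{\it Step 2. Inversion.}
By Step 1, $\E T_V=\E T_{V'}$. As $l_1\to\infty$, $V\to x+b\xi_3$ in probability.
The law of $T_V$ converges, because the stationary process a.s.\ has no point at
a given time. The means converge too, by \eqref{geo}. Hence
\[
\E T_{x+b\xi_3}=\E T_{x+b\xi_3'}\qquad\text{for all }x,b>0 .
\]
Since $\bar F=\bar F'$, Lemmas \ref{kac} and \ref{tail} complete the proof. \qed

\section{Proof of Theorem \ref{th2} for fixed service limits}\label{s5}

Let the \emph{isolated queue} be the single-server queue that receives the
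customers arriving at queue 3 after time 0, with the same service times, but has
a server of its own. Its workload never exceeds that of queue 3. Its busy
periods occupy a fraction $\beta_3$ of the time and, given the initial state,
are independent of the arrivals to queue 2.

Call a customer of queue 2 \emph{fresh} if it finds that queue empty. A visit
with positive deficit empties queue 2. We charge the deficit to the last fresh
customer, so that each fresh customer is charged at most once.

\begin{lemma}\label{fresh}
If $j$ services are completed at queue 3 during a busy period of the isolated
queue, then at most $j+2$ fresh customers arrive during that period.
\end{lemma}

\begin{proof}
Between the arrivals of two successive fresh customers, a visit to queue 2
starts. So $n$ fresh customers give at least $n-1$ such starts within the
period. Between two starts there is a complete visit to queue 3, which is
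non-empty throughout the period. Hence $j\ge n-2$.
\end{proof}

\noindent{\it Proof of part (a).}
Take $\lambda_2=1$, $\lambda_3=\eta$, $m_3=b$ and $r_2=a$, with $\eta$ and $a$
small. These parameters are admissible, and $\zeta=a>0=\zeta^*$. Put
\[
h(t)=\E\lceil N(t)/l_2\rceil-t/l_2,\qquad 0\le h(t)\le\min(1,t).
\]
We claim that all limit points, as $a\to0$, of the rate \eqref{s} satisfy
\begin{equation}\label{probe}
s=\frac1{l_2}+(1-\eta b)\Big(1-\frac1{l_2}\Big)+\eta\,\E h(b\sigma_3)+o(\eta),
\qquad\eta\to0 .
\end{equation}

Call time wasted if the server is walking while queue 2 or queue 3 is non-empty.
A walk $2\to3$ that contains wasted time is followed by a service at one of
these queues before the next walk $2\to3$. So walks with wasted time have rate
at most $1+\eta$, while all walks $2\to3$ have rate at most $1/a$. For every
$K$, the fraction of wasted time is thus at most
$(1+\eta)aK+\E[\xi_2;\xi_2>K]$. It tends to zero with $a$.

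An \emph{episode} is either a busy period of the isolated queue, or the instant
of an arrival to queue 2 outside these periods. The long-run statistics of the
episodes and of the gaps between them do not depend on $a$. Call a gap clean if
queues 2 and 3 are both empty at some moment in it. The other gaps occupy no
larger a fraction of time than the wasted time does. Since the gaps have
positive lengths, the rate of the gaps that are not clean tends to zero with
$a$. By the ergodic theorem and truncation, so does the rate of arrivals to
queue 2 in the episodes next to them. Their deficits can be ignored.

An episode between two clean gaps starts with both queues empty, and its
customers leave before the next episode. There are three types.
\begin{itemize}
\item A single arrival to queue 2 has deficit $1-1/l_2$. These episodes have
limiting rate $1-\eta b$.
\item In a busy period with one customer, that customer is served at the end of
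the walk during which it arrives. All $n$ arrivals to queue 2 in the episode
wait for this service to end, and then take $\lceil n/l_2\rceil$ visits.
\item A busy period with $j\ge2$ customers has total deficit at most $j+2$, by
Lemma \ref{fresh}.
\end{itemize}
As $\eta\to0$, the mean number of customers in a busy period tends to one. So
the second type contributes $\eta\,\E h(b\sigma_3)+o(\eta)$ to the rate of
deficits, and the third contributes $o(\eta)$. This proves \eqref{probe}.

The same argument applies with queues 1 and 3 exchanged. Lemma \ref{l4} gives
\begin{equation}\label{hh}
\E h(b\sigma_k)=\E h'(b\sigma_k'),\qquad b>0,\quad k=1,3,
\end{equation}
where $h'$ is the function built from $\tau_2'$. Let $\psi(z)=\E e^{-z\tau_2}$.
The function $\lceil N(t)/l_2\rceil$ jumps at the arrivals numbered
$1,l_2+1,2l_2+1,\dots$, so
\[
\int_0^\infty e^{-zt}\,d\,\E\lceil N(t)/l_2\rceil
=\frac{1-\psi(z)}{z\,(1-\psi(z)^{l_2})}
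=\frac1{z\,(1+\psi(z)+\dots+\psi(z)^{l_2-1})}.
\]
For $l_2\ge2$, this shows that $h\not\equiv0$ and that $h$ determines $\psi$. If
the law of $\sigma_1$ or $\sigma_3$ is shared, then \eqref{hh} and Lemma
\ref{mel}(i) give $h=h'$, so the law of $\tau_2$ is shared. If the law of
$\tau_2$ is shared, Lemma \ref{mel}(ii) gives both $\sigma_1$ and $\sigma_3$.
\qed

\medskip
\noindent{\it Proof of part (b).}
Part (a) gives $\sigma_1$ and $\sigma_3$. Write $n=l_2$, and let $\psi_j$ be the
Laplace transform of $\xi_j$. Take $\lambda_2=1$ and $r_4=a>0$, and let
$m_2=\beta$ and $r_1,r_2,r_3$ be small and nonnegative.

\smallskip
\noindent{\it Step 1. A formula for $p$.}
We use the standard generating function method for limited service. The numbers
of arrivals to queue 2 during a service, during an absence after a non-empty
visit, and during an absence after an empty visit have generating functions
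\begin{gather*}
A(z)=\E e^{-\beta\sigma_2(1-z)},\qquad A_1(z)=\prod_{j=1}^3\psi_j(r_j(1-z)),\\
A_0(z)=A_1(z)\,\psi_3(r_3(1-z))\,\psi_4(a(1-z)).
\end{gather*}
In a stationary regime, let $Q_j(z)$ be the generating function of the length of
queue 2 after $j$ services of a visit, on the event that they take place. For
$j<n$, $g_j=Q_j(0)$ is the probability of exactly $j$ services, and $g_0=p$.
With $x=z/A(z)$, we have $Q_{j+1}=(Q_j-g_j)/x$ and
$Q_0=pA_0+A_1(g_1+\dots+g_{n-1}+Q_n)$. Hence
\begin{equation}\label{pgf}
(x^n-A_1)Q_0=p\,x^n(A_0-A_1)-A_1(1-x)R(x),
\end{equation}
where $R(x)=\sum_{j<n}g_j(x^j+\dots+x^{n-1})$. Note that $R(0)=p$ and
$R(1)=n-(v+pu)/(1-\beta)$.

Let $\varpi=e^{2\pi\mathrm i/n}$. For small $\beta$ and $v$, the map
$z\mapsto\varpi^jA(z)A_1(z)^{1/n}$ is a contraction of the closed unit disc. Its
fixed point $z_j$ is near $\varpi^j$, depends continuously on
$(\beta,r_1,r_2,r_3)$, and does not depend on $a$. The same holds for
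$x_j=z_j/A(z_j)$. For $1\le j<n$, \eqref{pgf} gives
\[
R(x_j)=p\,\frac{A_0(z_j)-A_1(z_j)}{1-x_j}.
\]
Lagrange interpolation at the distinct non-zero points $1,x_1,\dots,x_{n-1}$
expresses $R(0)$ as a combination of $R(1),R(x_1),\dots,R(x_{n-1})$ with
non-zero coefficients. Solving for $1/p$, we find
\begin{equation}\label{pois}
\frac1p=\alpha+\frac a{n(1-\beta)-v}+\E\,\kappa(a\xi_4),\qquad
\kappa(t)=\sum_{j=1}^{n-1}\gamma_je^{-(1-z_j)t}.
\end{equation}
Here $\alpha$ and $\gamma_j\ne0$ are continuous in $(\beta,r_1,r_2,r_3)$ and do
not depend on $a$. When these four means vanish, $\kappa$ does not depend on the
shapes.

\smallskip
\noindent{\it Step 2. Inversion.}
For $a<r_1+r_2$ we have $\zeta>\zeta^*$, so the right-hand side of \eqref{pois}
is the same for $\F$ and $\F'$. Since $\operatorname{Re}(1-z_j)>0$, it is
analytic in $a>0$. The identity therefore holds for all $a>0$, and by continuity
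also when $r_1=r_2=0$. Letting $a\to\infty$ gives $\alpha=\alpha'$. Thus
$\E\kappa(a\xi_4)=\E\kappa'(a\xi_4')$ for all $a$, and $\kappa(0)=\kappa'(0)$.

When the four means vanish, Lemma \ref{mel}(ii) with $h=\kappa-\kappa(0)$ gives
the law of $\xi_4$. In general, Lemma \ref{mel}(i) then gives $\kappa=\kappa'$.
Comparing exponents, we get $z_1=z_1'$.

Now let one of $r_1,r_2,r_3,\beta$ equal $\epsilon$ and the others vanish. Let
$\varphi$ and $\varphi'$ be the Laplace transforms of the corresponding shape in
$\F$ and $\F'$. The fixed point equation shows that they agree at
$\epsilon(1-z_1)$. As $\epsilon$ varies, these points trace a non-constant
continuous curve in the open right half-plane. So $\varphi=\varphi'$ by
analyticity. \qed

\section{Discussion of the gap and proof of Theorem \ref{th3}}\label{s6}

The conditions of Chernova et al.\ (2012) rest on the bounds
$\lambda_2/l_2\le s\le\lambda_2$. The upper bound corresponds to serving the
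customers of queue 2 one at a time. Long services at queue 3 make this
impossible, whatever the distributions are.

Indeed, in a stationary regime, customers arrive at queue 2 outside the busy
periods of the isolated queue at rate $\lambda_2(1-\beta_3)$. These busy periods
have rate at most $\lambda_3$, and services at queue 3 have rate $\lambda_3$. By
Lemma \ref{fresh}, fresh customers have rate at most
$\lambda_2(1-\beta_3)+3\lambda_3$. Each is charged at most $1-1/l_2$, so
\begin{equation}\label{new}
s\le\frac{\lambda_2}{l_2}
+\Big(1-\frac1{l_2}\Big)\big(\lambda_2(1-\beta_3)+3\lambda_3\big).
\end{equation}
This bound involves only the means. For $l_2\ge2$, it improves on
$s\le\lambda_2$ whenever $\lambda_2m_3>3$.

\medskip
\noindent{\it Proof of Theorem \ref{th3}.}
Here $\rho_0=0.6625$. The left-hand side of \eqref{old1} is $1.0125$, and the
numbers in \eqref{old2} are $0.8125$, $0.9625$ and $0.7145$. So the parameters
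are interior to the gap.

We have $\beta=0.6$, $v=0.35$ and $u=0.15$, so \eqref{adm} holds. By
\eqref{new}, $s\le0.765$ in every stationary regime. By \eqref{s},
\[
\frac{l_1(1+p)(1-\beta)}{v+pu}=\frac{2(1-\beta)-(v-u)s}{u+v}
=1.6-0.4\,s\ge1.294>\lambda_1 .
\]
Hence $\Delta<0$ on $I$, and Lemma \ref{l3} gives stability. \qed

\medskip
Two questions remain. We do not know whether a single triple of limits with
$l_2\ge2$, or the range $\zeta>\zeta^*$ alone, is enough to recover all ten
shapes. We also do not know the exact set of means for which the system is
stable for all shapes.

\begin{thebibliography}{99}

\bibitem{As} S. Asmussen (2003). \emph{Applied Probability and Queues}, 2nd ed.
Springer, New York.

\bibitem{CD} L. Chaumont and R. Doney (2020). On distributions determined by
their upward, space-time Wiener--Hopf factor. \emph{J. Theoret. Probab.}, 33,
1011--1033.

\bibitem{CFK1} N. Chernova, S. Foss and B. Kim (2012). On the stability of a
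polling system with an adaptive service mechanism. \emph{Ann. Oper. Res.}, 198,
125--144. arXiv:1105.2069.

\bibitem{CFK2} N. Chernova, S. Foss and B. Kim (2013). A polling system whose
stability region depends on a whole distribution of service times. \emph{Oper.
Res. Lett.}, 41. arXiv:1205.6234.

\bibitem{Dai} J. G. Dai (1995). On positive Harris recurrence of multiclass
queueing networks: a unified approach via fluid limit models. \emph{Ann. Appl.
Probab.}, 5, 49--77.

\bibitem{DHV} J. G. Dai, J. J. Hasenbein and J. H. Vande Vate (2004). Stability
and instability of a two-station queueing network. \emph{Ann. Appl. Probab.},
14, 326--377.

\bibitem{DM} J. G. Dai and S. P. Meyn (1995). Stability and convergence of
moments for multiclass queueing networks via fluid limit models. \emph{IEEE
Trans. Automat. Control}, 40, 1889--1904.

\bibitem{FL} G. Fayolle and J.-M. Lasgouttes (1995). A state-dependent polling
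model with Markovian routing. In \emph{Stochastic Networks}, Springer.
arXiv:1207.3233.

\bibitem{Fo} S. Foss (2009). Some open problems related to stability.
arXiv:0909.0462.

\bibitem{FJ} C. Fricker and M. R. Ja\"{\i}bi (1994). Monotonicity and stability
of periodic polling models. \emph{Queueing Systems}, 15, 211--238.

\bibitem{GS} L. Georgiadis and W. Szpankowski (1992). Stability of token passing
rings. \emph{Queueing Systems}, 11, 7--33.

\bibitem{He} C. C. Heyde (1963). On a property of the lognormal distribution.
\emph{J. Roy. Statist. Soc. B}, 25, 392--393.

\bibitem{Kw} M. Kwa\'snicki (2020). Random walks are determined by their trace
on the positive half-line. \emph{Ann. H. Lebesgue}, 3, 1389--1397.
arXiv:1902.08481.

\bibitem{RS} A. N. Rybko and A. L. Stolyar (1992). Ergodicity of stochastic
processes describing the operation of open queueing networks. \emph{Probl. Inf.
Transm.}, 28.

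\bibitem{VS} V. M. Vishnevsky and O. V. Semenova (2008). Adaptive dynamical
polling in wireless networks. \emph{Cybernetics and Information Technologies},
8, 3--11.

\end{thebibliography}

\end{document}
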